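# An Exact Error Floor for Discriminant Analysis with Weakly Separated Commuting Covariances and a General Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract—Regularized discriminant analysis (RDA) has a non-trivial limiting error when the training size is proportional to the dimension $p$ and the class covariances differ in order $\sqrt p$ directions. This paper determines how far any classifier can lower that error when the eigenvectors are unknown. We consider Gaussian classes with equal means and commuting covariances, with finitely many eigenvalue pairs on the discriminant directions. On the remaining directions the classes share a general spectrum, subject to a regularity condition. The ratio of total training size to dimension tends to a limit other than one. Below an explicit separation threshold, the minimax error converges to $\Phi(-d/2)$, where $d$ is given by one-dimensional spectral integrals. The bound holds at each covariance pair for every rotation invariant classifier, including RDA. An explicit rule that uses the population eigenvalues, but no eigenvectors, attains it. For large training ratios, we construct instances on which this rule has arbitrarily small error while RDA stays close to guessing under every tuning.**

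## I. Introduction

Friedman's RDA [2] shrinks each class covariance estimate towards the pooled covariance and towards the identity. Yang, Elkhalil, Kammoun, Al-Naffouri and Alouini [1], building on [3], derived its limiting error when the training size is proportional to $p$. They allow a general covariance for each class, with a difference that has order $\sqrt p$ eigenvalues of order one. In this regime the error of RDA is of constant order, whereas a classifier that knew the covariances would have error exponentially small in $\sqrt p$. Tuning RDA does not reveal how much of this loss is unavoidable.

Existing optimality results concern other models. The lower bounds of [6], [7] are designed for sparse parameters. The improved quadratic classifiers of [4], [5] use finitely many spikes over white noise. Onatski, Moreira and Hallin [8] obtained the exact power envelope for detecting finitely many weak spikes, also over white noise. Husson and Ko [9] evaluated spherical integrals of rank $k=o(p)$, with an error $o(kp)$ in the logarithm. Classifying one observation requires a log-likelihood ratio up to $o(1)$. Moreover, the common part of the covariances in [1] is not white. It cannot be estimated consistently, and integrating out its eigenvectors produces a spherical integral of full rank.

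We solve the classification problem with such a common part, which we call the bulk. The main step computes a posterior second moment without evaluating the spherical integral. It relies on the eigenvector overlap functions of Ledoit and Péché [10]. Related spectral transformations serve as optimal preprocessing in rank-one estimation with rotation invariant noise [11], [12].

For equal means, commuting covariances and the four assumptions of Section III, the contributions are the following.

- We find the exact limiting minimax error and a rule that attains it. To our knowledge, no such result was available in the regime of [1] with an unknown non-white bulk.
- We show that the posterior second moment of the discriminant coordinates is an explicit resolvent, up to a vanishing Frobenius error.
- We show that the gap between optimally tuned RDA and the optimal error can be arbitrarily close to $1/2$.

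Section II states the problem and Section III gives the main results. Section IV treats RDA, and Section V concludes. The random matrix estimates are proved in the appendices.

## II. Problem Statement

### A. Notations

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard normal distribution function is $\Phi$, and TV is total variation distance. We write $a\lesssim b$ or $a=\mathcal O(b)$ when the constant does not depend on $p$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $\mathcal O(p^{-r})$ for every $r$.

### B. Binary Classification with Unknown Eigenvectors

Class $i\in\{0,1\}$ has law $\mathcal N(0,\Sigma_i)$ on $\mathbb R^p$, where

$$
\Sigma_i=O\begin{pmatrix}C_i&0\\0&D\end{pmatrix}O^T,\qquad
C_i=\operatorname{diag}(t_{i1}I_{k_1},\dots,t_{im}I_{k_m}).\tag{1}
$$

The orthogonal matrix $O$ is unknown, and $D$ is diagonal. Put $k=\sum_jk_j$ and $q=p-k$.

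We observe $n_i$ independent training vectors from class $i$ and one test vector, which comes from either class with probability $1/2$. The error of a classifier is averaged over all these vectors. Let $\epsilon_p^*$ be the infimum, over all classifiers, of the supremum of the error over $O$. Classifiers may depend on $C_0,C_1$ and $D$.

Let $X$ be the $p\times N$ data matrix, with $N=n_0+n_1+1$ and the test vector in the last column. Write $Y=X^TX/p$, and let $e$ be the last coordinate vector of $\mathbb R^N$. A classifier is *rotation invariant* if it depends on $X$ only through $Y$. RDA is rotation invariant.

## III. Main Results

### A. Technical Assumptions

**Assumption 1 (Data scaling).** $n_i=c_ip+\mathcal O(\sqrt p)$, with $c_i>0$ and $c=c_0+c_1\ne1$.

**Assumption 2 (Covariance separation).** The integer $m$ and the numbers $t_{ij}>0$ are fixed, and $k_j/\sqrt p\to\kappa_j\in(0,\infty)$.

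**Assumption 3 (Regular bulk).** There is a probability measure $\nu$ with compact support in $(0,\infty)$. This support contains the eigenvalues of $D$, and their empirical law is within Kolmogorov distance $\mathcal O(p^{-1/2})$ of $\nu$. The function

$$
\psi(x)=\int\frac{\sigma^2}{(x-\sigma)^2}\,d\nu(\sigma)\in(0,\infty]
$$

exceeds $c$ on $\operatorname{supp}\nu$, and $\psi'\neq0$ wherever $\psi=c$.

Let $\mu$ be the limit of the counting measure of the eigenvalues of $Y$, divided by $p$. It has mass $c$, including an atom $(c-1)_+$ at zero. Its Cauchy transform $g(z)=\int(z-y)^{-1}d\mu(y)$ is determined by [13]

$$
z=c\,\omega+\int\frac{\omega\sigma}{\omega-\sigma}\,d\nu(\sigma),\qquad \omega=1/g(z).\tag{2}
$$

On $S=\operatorname{supp}\mu\setminus\{0\}$, write $g(y)=g(y+\mathrm i0)$. Define

$$
w_i=\frac{c_i}{c},\qquad t_j=w_0t_{0j}+w_1t_{1j},\qquad \theta_j=\frac{t_{1j}-t_{0j}}{t_j}.
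$$

Set $f_j(y)=|1-t_jg(y)|^{-2}-1$ on $S$ and $f_j(0)=-1$. Finally, let

$$
\varphi_{jl}=\frac1c\int f_jf_l\,d\mu,\qquad \rho_{jl}=w_0w_1\theta_j\theta_l\varphi_{jl}.\tag{3}
$$

**Assumption 4 (Weak separation).** For every $j$, $\psi(t_j)>c$ and $\rho_{jj}<1$.

When $n_0=n_1$, the model satisfies the assumptions of [1]. The conditions on $\psi$ in Assumption 3 exclude degenerate spectral edges. They hold for all but finitely many $c$ when $\nu$ has finite support. They hold for every $c$ when $\nu$ is supported on an interval and has a density bounded below there, as for the Toeplitz matrix $(0.6^{|a-b|})$ of [1]. The first part of Assumption 4 places the pooled eigenvalues $t_j$ below the outlier threshold [19]. The second part is the corresponding threshold when labels are used.

By Lemma 1 in Appendix A, $f_j$ extends analytically to a neighborhood of $S$. We keep this extension near $S$ and continue it smoothly so that $f_j=-1$ outside a compact subset of $(0,\infty)$.

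### B. The Posterior Second Moment

Give $O$ the Haar prior. Let $P_i$ be the resulting law when the test vector belongs to class $i$, and let $\langle\cdot\rangle$ denote conditional expectation given $X$. Let $U$ consist of the first $k$ columns of $O$. Put $\Xi=U^TX$, and let $\Xi_j$ be its $k_j$ rows of type $j$.

Let $\Pi_0,\Pi_1$ be the coordinate projections of $\mathbb R^N$ onto the two classes, with the test vector counted in class $i$. Define

$$
J=w_0\Pi_1-w_1\Pi_0,\qquad T_j=t_j(I+\theta_jJ),
$$

$$
F_j=f_j(Y),\qquad R_j=(I-\theta_jF_jJ)^{-1}F_j.
$$

Each row of $\Xi_j$ has covariance $T_j$, and $R_j$ is symmetric. A superscript $(i)$ indicates the class of the test vector when this is needed. We compare

$$
M_j=\frac1p\langle\Xi_j^T\Xi_j\rangle
\qquad\text{and}\qquad
\widehat M_j=\frac{k_j}{p}\left(T_j+\frac{T_jR_jT_j}{t_j}\right).
$$

**Proposition 1.** *Under Assumptions 1–4, there is a constant $K$ such that the following holds under either $P_i$. The event $\mathcal G=\{\max_j\|(I-\theta_jF_jJ)^{-1}\|\le K\}$ holds w.o.p., and*

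$$
\mathbb E\big[1_{\mathcal G}\|M_j-\widehat M_j\|_F^2\big]\lesssim p^{-1/44}.\tag{4}
$$

*Moreover, in probability and for $a\in\{0,1\}$,*

$$
\frac1N\operatorname{tr}\Pi_aR_j\to0,\qquad
\frac1N\operatorname{tr}\Pi_0R_j\Pi_0R_l\to\frac{w_0^2\varphi_{jl}}{1-\rho_{jl}}.\tag{5}
$$

The proof is in Appendix C.

### C. The Optimal Error

Define

$$
d^2=\frac12\left(\frac1{c_0}+\frac1{c_1}\right)\sum_{j,l=1}^m\kappa_j\kappa_l\,\frac{\rho_{jl}}{1-\rho_{jl}}.\tag{6}
$$

To classify the test vector, provisionally count it in class 0. Put $\Pi=\Pi_0^{(0)}$, $n=n_0+1$ and $H=\sum_jk_j\theta_jR_j^{(0)}$. Choose class 1 if and only if

$$
s:=\frac12\left(e^THe-\frac1n\operatorname{tr}\Pi H\right)>\frac{d^2}{2}.\tag{7}
$$

If one of the inverses does not exist, choose class 0.

**Theorem 1.** *In model (1), under Assumptions 1–4,*

$$
\epsilon_p^*\longrightarrow\Phi(-d/2).
$$

*Rule (7) attains this limit uniformly in $O$. Every rotation invariant classifier has error at least $\Phi(-d/2)-o(1)$ at every $O$.*

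*Proof.* The Bayes error under the Haar prior is $\frac12(1-\mathrm{TV}(P_0,P_1))$. The error of a rotation invariant classifier, such as (7), does not depend on $O$. It therefore suffices to show that the Bayes error and the error of (7) both tend to $\Phi(-d/2)$.

*Step 1: Hiding the test vector.* Let $Q$ be an independent Haar orthogonal map of the range of $\Pi$, extended by the identity. Put $X'=XQ^T$, $\Xi'=\Xi Q^T$ and $v=Qe$.

Under $P_0$, the matrix $X'$ has the law of $X$, and $v$ is independent of it and uniform on the unit sphere of the range of $\Pi$. Under $P_1$, the only change given $(O,v)$ is that the rows of $\Xi_j'$ have covariance $T_j^{(0)}+(t_{1j}-t_{0j})vv^T$. The likelihood ratio given $(O,v)$ is

$$
\ell_v=\prod_j\left(\frac{t_{0j}}{t_{1j}}\right)^{k_j/2}\exp\left(\frac{\beta_j}{2}\|\Xi_j'v\|^2\right),\qquad \beta_j=\frac1{t_{0j}}-\frac1{t_{1j}}.
$$

Its posterior average depends only on $(X',v)$, so this pair is sufficient.

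The two laws of $X'$ alone are at TV distance $o(1)$. To see this, let $\tilde\ell_v=\ell_v1\{\|\Xi'v\|^2\le K_1k\}$, with $K_1$ large. Then $\mathbb E_0\tilde\ell_v\to1$ and $\tilde\ell_v\le\exp(\mathcal O(k))$. If $|v^Tv'|\le\delta$, for a small fixed $\delta$, Gaussian integration gives

$$
\mathbb E_0\ell_v\ell_{v'}=\prod_j\left(1-\Big(\frac{t_{1j}}{t_{0j}}-1\Big)^2(v^Tv')^2\right)^{-k_j/2}
\le\exp\big(\mathcal O(k)(v^Tv')^2\big).
$$

For independent uniform $v,v'$, the right side has mean $1+o(1)$, since $k=o(n)$. The event $|v^Tv'|>\delta$ has probability exponentially small in $n$, so its contribution to the truncated second moment vanishes. Thus the average of $\tilde\ell_v$ over $v$ tends to one in $L^2$, which proves the claim.

*Step 2: The conditional law of $v$.* The matrix $Q$ commutes with $J^{(0)}$. Hence $H(X')=QH(X)Q^T$, and $\mathcal G^{(0)}$ is determined by $X'$. By Proposition 1 and Step 1, its probability tends to one under both laws.

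On $\mathcal G^{(0)}$, let $\pi_{X'}$ be the law on the sphere with density proportional to $\exp(\frac12v^TH(X')v)$. The sphere has Ricci curvature $n-2$, and the exponent has Hessian of norm $\mathcal O(\sqrt p)$. The Bakry–Émery logarithmic Sobolev inequality [18] therefore bounds relative entropy with respect to $\pi_{X'}$ by $n^{-1}$ times relative Fisher information.

Under $P_1$, the conditional density of $v$ is proportional to the $P_0$-posterior average of $\ell_v$ given $X'$. Differentiating it, we find that the expected relative entropy on $\mathcal G^{(0)}$ is at most

$$
\frac1n\,\mathbb E_1\Big[1_{\mathcal G^{(0)}}\Big\|(\Pi-ee^T)\Big(p\sum_j\beta_jM_j^{(1)}-H\Big)e\Big\|^2\Big].\tag{8}
$$

The complement of $\mathcal G^{(1)}$ contributes $o(1)$, because $\mathcal G^{(1)}$ holds w.o.p. and $M_j$ has polynomially bounded moments. The test column is exchangeable with the class-1 training columns. By (4), replacing $M_j^{(1)}$ with $\widehat M_j^{(1)}$ thus costs only

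$$
\mathcal O\Big(\frac{p^2}{n(n_1+1)}\,p^{-1/44}\Big)=o(1).
$$

Since $\beta_jt_{0j}t_{1j}/t_j=\theta_j$,

$$
(\Pi-ee^T)\,p\beta_j\widehat M_j^{(1)}e=k_j\theta_j(\Pi-ee^T)R_j^{(1)}e.
$$

Also $J^{(1)}-J^{(0)}=ee^T$, so the resolvent identity gives

$$
R_j^{(1)}e=\big(1+\theta_je^TR_j^{(1)}e\big)R_j^{(0)}e.
$$

By invariance under rotations of the class-1 coordinates, $e^TR_j^{(1)}e$ is distributed as the quadratic form of $R_j^{(1)}$ at an independent uniform unit vector in those coordinates. It tends to zero in probability by (5), and it is bounded on $\mathcal G^{(1)}$. As $k^2/n$ is bounded, (8) tends to zero.

*Step 3: The limiting test.* By Steps 1 and 2 and Pinsker's inequality, we may replace $P_1$, at TV cost $o(1)$, by the law under which $X'\sim P_0$ and $v\sim\pi_{X'}$. Off $\mathcal G^{(0)}$ we take $v$ uniform. On $\mathcal G^{(0)}$, the likelihood ratio of this law is $\exp(s)/\mathbb E_v\exp(s)$.

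Let $\widetilde H$ be the traceless part of $H(X')$ compressed to the range of $\Pi$. Under $P_0$, we can write $s=z^T\widetilde Hz/(2\|z\|^2)$ with $z$ standard Gaussian. Proposition 1 gives

$$
\frac{\|\widetilde H\|}{n}\to0,\qquad
\frac{\|\widetilde H\|_F^2}{2n^2}\to\frac1{2c}\sum_{j,l}\frac{\kappa_j\kappa_l\theta_j\theta_l\varphi_{jl}}{1-\rho_{jl}}=d^2.
$$

Hence $s$ is asymptotically $\mathcal N(0,d^2)$, conditionally on $X'$. It is $\mathcal O(\sqrt p)$-Lipschitz on the sphere, so its exponential moments are bounded and converge. The log-likelihood ratio is therefore $s-d^2/2+o_P(1)$, and $s$ is asymptotically $\mathcal N(d^2,d^2)$ under $P_1$. Both errors tend to $\Phi(-d/2)$. If $d=0$, the two laws merge and every rule has error tending to $1/2$. ∎

Theorem 1 shows that a constant error is intrinsic to this regime. Learning the eigenvectors raises the optimal error from an exponentially small value to $\Phi(-d/2)$. The bulk enters only through the integrals $\varphi_{jl}$.

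**Special cases:**

1) *White bulk.* If $\nu=\delta_1$, equation (2) gives $1+f_j(y)=y/[t_j(1+c(t_j-1))-(t_j-1)y]$. Partial fractions and Lemma 1(a) yield $\varphi_{jl}=ct_jt_l/[1-c(t_j-1)(t_l-1)]$. Thus

$$
d^2=\frac12\sum_{j,l}\frac{\kappa_j\kappa_l(t_{1j}-t_{0j})(t_{1l}-t_{0l})}{1-\sum_ic_i(t_{ij}-1)(t_{il}-1)}.
$$

2) *A continuous bulk.* Let $\nu$ be the law of the reciprocal of a Marchenko–Pastur variable with mean $r>1$ and support $[(\sqrt r-1)^2,(\sqrt r+1)^2]$. Equation (2) becomes

$$
z(1+z)g^2-[(2c+r-1)z+c-1]g+c(c+r-1)=0.
$$

Again $f_j$ is rational, and the same calculation gives, with $t=t_j$,

$$
\varphi_{jj}=\frac{c(c+r-1)^2(2c+r-1)t^2}{r+c(c+r-1)[2(r+1)t-(r-1)^2t^2-1]}.
$$

3) *Unknown common mean.* The minimax limit is unchanged. The lower bound is immediate. For attainment, replace each training set by its $n_i-1$ Helmert contrasts and subtract the class-0 sample mean from the test vector. The new test vector is independent of the contrasts and has law $\mathcal N(0,\Sigma_i+\Sigma_0/n_0)$. This law is within TV distance $\mathcal O(p^{-1/2})$ of $\mathcal N(0,\Sigma_i)$.

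## IV. Example

We now compare RDA with the floor. For $n_0=n_1$, the rule in [1] uses the sample means $\bar x_i$, the sample covariances $\widehat\Sigma_i$ and

$$
H_i=\left[(1-\gamma)I+\gamma\frac{\widehat\Sigma_i+\lambda\widehat\Sigma_{1-i}}{1+\lambda}\right]^{-1},\qquad(\lambda,\gamma)\in[0,1]^2.
$$

It thresholds $(x-\bar x_0)^TH_0(x-\bar x_0)-(x-\bar x_1)^TH_1(x-\bar x_1)$.

**Theorem 2.** *Fix $\nu$ and $t\in\operatorname{supp}\nu$. There are constants $c_*>1$ and $K_*$, depending only on $\nu$, with the following property. Suppose that $c\ge c_*$ and Assumption 3 holds. For $0<\rho<1$, take*

$$
n_0=n_1=\lfloor cp/2\rfloor,\qquad m=1,\qquad k=\lfloor\sqrt p\rfloor,
$$

$$
t_{01}=t(1-\theta/2),\qquad t_{11}=t(1+\theta/2),\qquad\theta=2\sqrt{\rho/\varphi_{11}}.
$$

*Then rule (7) has limiting error*

$$
\Phi\left(-\sqrt{\frac{\rho}{2c(1-\rho)}}\right).
$$

*RDA has error at least $\frac12-K_*/\sqrt c-o(1)$ for every choice of $\lambda$, $\gamma$ and threshold, even if these depend on the training data and the true covariances.*

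*Proof.* Here $t_1=t$, so $\varphi_{11}$ does not depend on $\theta$. By Lemma 1(a), the Cauchy transform of $(1+f_1)\mu$ is $g/(1-tg)$. Expanding at infinity gives $c^{-1}\int yf_1\,d\mu=ct$. The variance of $\mu/c$ is $c\int\sigma^2d\nu$. Cauchy–Schwarz therefore gives

$$
\varphi_{11}\ge\frac{ct^2}{\int\sigma^2d\nu}.
$$

Thus $\theta\lesssim c^{-1/2}$; in this proof, constants depend only on $\nu$. For large $c$, both $t_{i1}$ are positive and Assumption 4 holds with $\rho_{11}=\rho$. Theorem 1 gives the first assertion.

For large $c$, standard Wishart bounds give, with probability tending to one,

$$
\|\widehat\Sigma_i-\Sigma_i\|\lesssim c^{-1/2},\qquad
\|\widehat\Sigma_1-\widehat\Sigma_0\|_F^2\gtrsim p/c.
$$

The spectra of $H_0$ and $H_1$ then lie in a fixed compact subset of $(0,\infty)$, for every tuning. The identity

$$
G:=H_0-H_1=\frac{\gamma(1-\lambda)}{1+\lambda}H_0(\widehat\Sigma_1-\widehat\Sigma_0)H_1
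$$

shows that $\|G\|\lesssim p^{-1/2}\|G\|_F$.

Given the training data, the RDA statistic is $x^TGx+b^Tx$ plus a constant, for some vector $b$. If it is constant, the error is $1/2$. Otherwise its standardized cumulants of each order $r\ge3$ are $\mathcal O_r(p^{1-r/2})$, so it is asymptotically normal under both classes, uniformly in the tuning. The ratio of its two variances is $1+\mathcal O(\theta)$. Its two means differ by at most $t\theta k\|G\|\lesssim\theta\|G\|_F$. The two normal laws are therefore at TV distance $\mathcal O(\theta)$, which proves the bound. ∎

Take, for instance, the Toeplitz bulk of [1]. Choosing $c$ large and then $\rho$ close to one makes the error of RDA arbitrarily close to $1/2$ and the optimal error arbitrarily close to zero. By Lemma 1(b), the pooled sample covariance has no outlying eigenvalue in these instances.

## V. Conclusion

For equal means and weakly separated commuting covariances with a regular bulk, we have found the exact limit to which the error studied in [1] can be lowered. The limit is attained by a resolvent of a transformed Gram matrix, and it can lie far below the error of every RDA rule. The attaining rule uses the population eigenvalues. The theorems do not cover unequal means, non-commuting covariances, the ratio $c=1$, or separation beyond Assumption 4.

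## Appendix A. Spectral Estimates

Let $U_\perp$ be an orthonormal basis of the complement of $U$, chosen as a function of $U$. Put $X_\perp=U_\perp^TX$ and $Y_\perp=X_\perp^TX_\perp/p$, so that

$$
Y=Y_\perp+\Xi^T\Xi/p.
$$

Under the Haar prior, the columns of $X_\perp$ are $\mathcal N(0,\Sigma_\perp)$, where $\Sigma_\perp$ is a Haar conjugate of $D$. The pair $(\Sigma_\perp,X_\perp)$ is independent of $(U,\Xi)$, and $Y_\perp$ is orthogonally invariant in law. Let $\mu_p$ be the counting measure of the eigenvalues of $Y_\perp$, divided by $p$.

**Lemma 1.** *Assume Assumptions 1–3 and $\psi(t_j)>c$ for all $j$.*

*(a) The set $S$ is a finite union of compact intervals, on which $\mu$ has density comparable to $\operatorname{dist}(y,\partial S)^{1/2}$. The functions $a=2\operatorname{Re}g$ and $b=|g|^2$ extend holomorphically to a neighborhood of $S$, where $g^2-ag+b=0$ off $S$. The function $1-t_jg$ has no zeros, including among its boundary values. The Cauchy transform of $(1+f_j)\mu$ is $g/(1-t_jg)$. In particular, $\int f_j\,d\mu=0$.*

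*(b) The following hold w.o.p. The distribution functions of $\mu_p$ and $\mu$ differ by $\mathcal O(p^{-1/2})$. The nonzero eigenvalues of $Y_\perp$ and $Y$ lie in any fixed neighborhood of $S$. Uniformly on any fixed compact subset of $\mathbb C\setminus(S\cup\{0\})$,*

$$
\left\|p^{-1}\Xi(z-Y_\perp)^{-1}\Xi^T-g(z)\bar C\right\|\lesssim p^{-1/4},\qquad \bar C=w_0C_0+w_1C_1.\tag{9}
$$

*Proof.* (a) By [13], $g$ extends continuously to $\mathbb R\setminus\{0\}$. Viewing (2) as a function $z(\omega)$, we have

$$
z'=c-\psi,\qquad
\operatorname{Im}z=\operatorname{Im}\omega\left(c-\int\frac{\sigma^2\,d\nu}{|\omega-\sigma|^2}\right).
$$

By Fatou's lemma, a real boundary value $\omega$ satisfies $\psi(\omega)\le c$. It therefore differs from $t_j$ and lies outside $\operatorname{supp}\nu$. If $\psi(\omega)<c$, the local inverse of $z$ is real, and $z(\omega)\notin S$.

The points with $\psi=c$ are finitely many simple critical points of $z$. Near the corresponding edge $y_0$, the function $g$ is holomorphic in $\sqrt{y-y_0}$, with nonzero linear term. At a non-real boundary value, $\int\sigma^2|\omega-\sigma|^{-2}d\nu=c$ forces $z'(\omega)\ne0$, so $g$ continues across the real axis. The set $S$ is bounded away from zero because $c\ne1$. The functions $a$ and $b$ are the sum and product of the two branches of $g$.

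Finally, $g/(1-t_jg)=1/(\omega-t_j)$ has no pole, even at zero, and behaves like $c/z$ at infinity. Its imaginary part on $S$ is $(1+f_j)\operatorname{Im}g$. Stieltjes inversion completes (a).

(b) Let $\psi_p$ be the function $\psi$ for the empirical law of $D$. It converges with its derivatives locally uniformly off $\operatorname{supp}\nu$, and $\liminf\psi_p(x_p)\ge\psi(x)$ whenever $x_p\to x$. Hence the deterministic equivalent defined by $D$ and $N$ has, for large $p$, the structure in (a). Its edges converge and are separated from each other and from zero. Their values of $\omega$ stay away from $\operatorname{supp}\nu$, and the density converges inside $S$.

These are the regularity conditions of [14, Definition 2.7]. The rigidity theorem of [14] then gives, w.o.p., that the nonzero eigenvalues of $Y_\perp$ are within $o(1)$ of the support. It also puts $\mu_p$ within Kolmogorov distance $p^{-1+\delta}$ of the deterministic equivalent, for every $\delta>0$. That equivalent is within $\mathcal O(p^{-1/2})$ of $\mu$, by interlacing. Indeed, both are limits of large sample covariance models, and deleting a fraction $\mathcal O(p^{-1/2})$ of the rows and columns makes either ordered population spectrum dominate the other.

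Orthogonal invariance and concentration give

$$
p^{-1}\operatorname{tr}\Pi_i(z-Y_\perp)^{-1}=w_ig(z)+\mathcal O(p^{-1/2})\quad\text{w.o.p.}
$$

Condition on $Y_\perp$. The Hanson–Wright inequality, a net of the unit sphere of $\mathbb R^k$ and a grid in $z$ now give (9), with error $\mathcal O(\sqrt{k/p})$.

We have $\|Y\|\lesssim1$ w.o.p. and

$$
\det(z-Y)=\det(z-Y_\perp)\det\big(I-p^{-1}\Xi(z-Y_\perp)^{-1}\Xi^T\big).
$$

By (9) and (a), the eigenvalues of $Y$ lie near $S\cup\{0\}$. If $c<1$, none is near zero, since $Y\succeq Y_\perp$. If $c>1$, the last determinant has winding number $-k$ on a small circle around zero, because $g$ has a simple pole there. Exactly $N-q-k=N-p$ eigenvalues lie inside that circle, and the rank of $Y$ forces them to be zero. ∎

## Appendix B. The Posterior Mean of the Bulk Precision

Define

$$
\Omega_\perp=O\operatorname{diag}(0,D^{-1})O^T,\qquad
L=\mathbb E[p^{-1}X^T\Omega_\perp X\mid U,X].
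$$

Let $h(y)=a(y)+(1-c)/y$ near $S$, and $h=0$ elsewhere. This is the precision shrinkage function of [10]. We need a rate for the posterior mean, which we obtain from monotonicity.

**Lemma 2.** *The matrix $L$ is a function of $X_\perp$. Under Assumptions 1–3, w.o.p.,*

$$
\|L-Y_\perp h(Y_\perp)\|\lesssim1,\qquad \|L-Y_\perp h(Y_\perp)\|_F^2\lesssim p^{8/11}.
$$

*Proof.* By independence, $L=X_\perp^T\bar\Omega X_\perp/p$, where $\bar\Omega=\mathbb E[\Sigma_\perp^{-1}\mid X_\perp]$. Put $W=X_\perp X_\perp^T/p$. The matrix $-\frac p2\bar\Omega$ is the gradient at $W$ of

$$
W\longmapsto\log\int\exp\left(-\frac p2\operatorname{tr}(VD^{-1}V^TW)\right)dV,
$$

where $dV$ is Haar measure. This function is convex and invariant under orthogonal conjugation. Invariance shows that $\bar\Omega$ commutes with $W$. Let $r_l$ be its eigenvalue on the eigenvector of $W$ with positive eigenvalue $y_l$. Monotonicity of the gradient, applied to the exchange of two eigenvalues, gives

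$$
(r_l-r_{l'})(y_l-y_{l'})\le0.\tag{10}
$$

The $r_l$ are bounded. The matrix $L$ has the eigenvectors of $Y_\perp$ and nonzero eigenvalues $y_lr_l$. This proves the spectral norm bound. It remains to show that $p^{-1}\sum_l(r_l-h(y_l))^2\lesssim p^{-3/11}$.

For smooth $\chi$ with compact support in $(0,\infty)$, the Stein–Haff identity, including its singular version [15], states that

$$
\begin{aligned}
\mathbb E\frac1p\sum_lr_l\chi(y_l)=\mathbb E\Big[&\frac{q-N-1}{p}\int\frac{\chi(y)}y\,d\mu_p+\frac1p\int\chi'\,d\mu_p\\
&+\iint\frac{\chi(x)-\chi(y)}{x-y}\,d\mu_p(x)\,d\mu_p(y)\Big].
\end{aligned}\tag{11}
$$

Put $\eta=p^{-2/11}$ and divide each component of $S$ into equal cells of length comparable to $\eta$. For cell $\alpha$, let $x_\alpha$ be its center and $\pi_\alpha$ its $\mu$-mass. Choose a rescaled smooth bump $0\le\chi_\alpha\le1$, supported in the cell and equal to one on its middle half. By Lemma 1(a), neighboring cells have comparable masses, and

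$$
\int\chi_\alpha\,d\mu\asymp\pi_\alpha\gtrsim\eta^{3/2},\qquad \sum_\alpha\pi_\alpha^{-1}\lesssim\eta^{-2}.
$$

The divided difference of $\chi_\alpha$ is bounded by $\mathcal O(\eta^{-1})$. Its total variation in either variable is at most $\int|\chi_\alpha''|\lesssim\eta^{-1}$. By Lemma 1(b), the right side of (11) is therefore

$$
\int h\chi_\alpha\,d\mu+\mathcal O(p^{-1/2}\eta^{-1}).
$$

Next, $p^{-1}\sum_lr_l\chi_\alpha(y_l)$ is the conditional expectation, given $X_\perp$, of $p^{-1}\operatorname{tr}\Sigma_\perp^{-1}\chi_\alpha(W)$. For fixed $\Sigma_\perp$, this trace is an $\mathcal O((p\eta)^{-1})$-Lipschitz function of the underlying standard Gaussians. Its mean does not depend on the eigenvectors of $\Sigma_\perp$. Gaussian concentration and conditional Jensen's inequality show that the preceding estimate also holds w.o.p. without the expectation.

Consequently, w.o.p. and for all cells,

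$$
\bar r_\alpha:=\frac{\sum_lr_l\chi_\alpha(y_l)}{\sum_l\chi_\alpha(y_l)}
=h(x_\alpha)+\mathcal O\left(\eta+\frac{p^{-1/2}}{\eta\pi_\alpha}\right).
$$

If $y_l$ lies in an interior cell $\alpha$, then (10) gives $\bar r_{\alpha+1}\le r_l\le\bar r_{\alpha-1}$. The positive eigenvalues in end cells or outside $S$ have $\mu_p$-mass $\mathcal O(\eta^{3/2})$. Hence

$$
\frac1p\sum_l(r_l-h(y_l))^2
\lesssim\eta^{3/2}+\sum_\alpha\pi_\alpha\left(\eta^2+\frac1{p\eta^2\pi_\alpha^2}\right)
\lesssim\eta^{3/2}+\frac1{p\eta^4}\lesssim p^{-3/11}.\qquad∎
$$

## Appendix C. Proof of Proposition 1

*Step 1: An exact posterior identity.* Let $W_i=X\Pi_iX^T/p$. The posterior density of $O$ is proportional to $\exp(-\frac p2\sum_i\operatorname{tr}\Sigma_i^{-1}W_i)$. Let $\partial_{ab}$ denote differentiation along the left rotation generated by $e_ae_b^T-e_be_a^T$. The derivative of the exponent is $p\Lambda_{ab}$, where

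$$
\Lambda=\sum_i(\Sigma_i^{-1}W_i-W_i\Sigma_i^{-1}).
$$

For a column $u$ of $U$ and a fixed vector $x$,

$$
\sum_b\partial_{ab}(u_b\,x^Tu)=x_a-pu_a\,x^Tu.
$$

Integration by parts against Haar measure gives $p\langle(u-\Lambda u)u^T\rangle=I$. Multiply by $X^T/p$ on the left and $X$ on the right, and sum over the columns of type $j$. Expanding $\Lambda$ and conditioning on $U$, we obtain

$$
\langle V_j\Xi_j\rangle=k_jY,\qquad
V_j=YT_j^{-1}\Xi_j^T-L\Xi_j^T+\Xi^TB_j.\tag{12}
$$

Here $B_j$ consists of the columns of type $j$ of $B=I-\sum_iC_i^{-1}U^TW_iU$.

*Step 2: Closing the identity.* By the tower property, estimates for the true $U$ transfer to posterior averages. Write $\approx$ for equality up to a matrix of spectral norm $\mathcal O(p^{4/11})$, w.o.p.

Wishart concentration gives $\|B-(1-c)I\|\lesssim p^{-1/4}$. For a matrix $Z$ independent of $\Xi$, the Gaussian norm bound gives $\|Z\Xi_j^T\|\lesssim\|Z\|_F+\sqrt k\|Z\|$ w.o.p. Lemma 2 therefore implies

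$$
V_j\approx YT_j^{-1}\Xi_j^T-\phi(Y_\perp)\Xi_j^T,\qquad\phi(y)=yh(y)+c-1.
$$

Thus $\phi(y)=ya(y)$ near $S$, and $\phi=c-1$ near zero.

Take small fixed contours around the components of $S$ and around zero. The resolvent identity and (9) give

$$
\phi(Y_\perp)\Xi_j^T\approx\frac1{2\pi\mathrm i}\oint\phi(z)(1-t_jg(z))(z-Y)^{-1}\Xi_j^T\,dz.
$$

Near $S$, we have $\phi g=zg^2+zb$. Near zero, $\phi g-zg^2$ is holomorphic, because the only possible singular part of $g$ is $(c-1)_+/z$. For $y$ inside the contours, the integral of $zg(z)^2/(z-y)$ over all of them vanishes, by deformation to infinity. It follows that, for $y$ near $S$,

$$
\frac1{2\pi\mathrm i}\oint\frac{\phi(z)(1-t_jg(z))}{z-y}\,dz=y\,[a(y)-t_jb(y)].
$$

The value at zero is irrelevant, since the columns of $\Xi^T$ lie in the range of $Y$.

Put $\vartheta_j(y)=t_j(1+f_j(y))/y$, which vanishes near zero. Near $S$, we have $(1+f_j)(1-t_ja+t_j^2b)=1$. Therefore

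$$
\begin{aligned}
\vartheta_j(Y)V_j&\approx\big[t_j(I+F_j)T_j^{-1}-F_j\big]\Xi_j^T\\
&=(I-\theta_jF_jJ)(I+\theta_jJ)^{-1}\Xi_j^T.
\end{aligned}
$$

Let $E_j$ be the left side minus the right side. It is bounded by a polynomial in $\|X\|$, so $\mathbb E\|E_j\|^4\lesssim p^{16/11}$. Equation (12) becomes

$$
(I-\theta_jF_jJ)(I+\theta_jJ)^{-1}M_j=\frac{k_j}{p}t_j(I+F_j)-\frac1p\langle E_j\Xi_j\rangle.\tag{13}
$$

Without the last term, its solution is $\widehat M_j$.

Let primes denote a second, conditionally independent posterior sample. Cauchy–Schwarz gives

$$
\begin{aligned}
\|p^{-1}\langle E_j\Xi_j\rangle\|_F^2
&=p^{-2}\langle\operatorname{tr}(E_j^TE_j'\,\Xi_j'\Xi_j^T)\rangle\\
&\le p^{-1}\|\langle E_jE_j^T\rangle\|_F\,\|M_j\|_F\le\zeta\|M_j\|_F,
\end{aligned}
$$

where $\zeta=p^{-1}\sqrt k\,\langle\|E_j\|^2\rangle$ satisfies $\mathbb E\zeta^2\lesssim p^{-1/22}$. For any fixed $K$, on $\mathcal G$ we have $\|\widehat M_j\|\lesssim p^{-1/2}$ and $\|\widehat M_j\|_F\lesssim1$. Hence (13) gives

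$$
\|M_j-\widehat M_j\|_F^2\lesssim\zeta\big(1+\|M_j-\widehat M_j\|_F\big).
$$

The left side is thus $\mathcal O(\zeta+\zeta^2)$. This proves (4) for every fixed $K$.

*Step 3: Invertibility.* We use two published facts.

- An orthogonally invariant symmetric matrix and a deterministic symmetric matrix, each with a limiting spectrum and no outliers, are strongly asymptotically free [16]. That is, traces and norms of polynomials in them converge to their free values.
- The product of two free centered elements has spectral radius equal to the product of their $L^2$ norms [17].

Thus $(f_j(Y_\perp),J)$ converges strongly to a free centered pair $(\mathsf f_j,\mathsf J)$. Writing $\tau$ for the limiting normalized trace, we have $\tau(\mathsf f_j\mathsf f_l)=\varphi_{jl}$ and $\tau(\mathsf J^2)=w_0w_1$. The spectral radius of $\theta_j\mathsf f_j\mathsf J$ is $\sqrt{\rho_{jj}}<1$. Consequently there is $\delta\in(0,1)$ such that, for each $\alpha\in[0,1]$ and each $j$,

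$$
s_{\min}\big(I-\alpha\theta_jf_j(Y_\perp)J\big)\ge2\delta\tag{14}
$$

with probability tending to one. Here $s_{\min}$ is the smallest singular value.

To pass from $Y_\perp$ to $Y$, consider the models in which each $\theta_j$ is replaced by $\alpha\theta_j$ and each $t_j$ is kept fixed. In model $\alpha$, put

$$
s_\alpha=\min_js_{\min}(I-\alpha\theta_jf_j(Y)J).
$$

We claim that if $s_\alpha\ge\delta/2$ with probability tending to one, then $s_\alpha\ge3\delta/2$ with probability tending to one.

Under this hypothesis, Step 2 gives $\|\sum_jM_j\|\to0$ in probability. For any bounded vector $\xi$ determined by $X$, and any fixed $r$,

$$
p^{-1}\langle\|\Xi Y^r\xi\|^2\rangle=\xi^TY^r\Big(\sum_jM_j\Big)Y^r\xi\to0.
$$

Since $Y-Y_\perp=\Xi^T\Xi/p$, telescoping shows that $(Y^r-Y_\perp^r)\xi\to0$ in probability for each $r$. Uniform polynomial approximation then gives $(f_j(Y)-f_j(Y_\perp))\xi\to0$. Take $\xi=J\xi_0$, where $\xi_0$ is a least right singular vector of $I-\alpha\theta_jf_j(Y)J$. The claim follows from (14).

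Couple the models through the same standard Gaussians. Smoothness of $f_j$ makes $s_\alpha$ Lipschitz in $\alpha$ with a bounded constant, w.o.p. Since $s_0=1$, applying the claim along a sufficiently fine fixed grid gives $s_1\ge3\delta/2$ with probability tending to one. Finally, $s_1$ is an $\mathcal O(p^{-1/2})$-Lipschitz function of the Gaussians. Concentration gives $s_1\ge\delta$ w.o.p., so we may take $K=1/\delta$.

*Step 4: The traces.* We have $\|f_j(Y)-f_j(Y_\perp)\|_F\lesssim\sqrt k=o(\sqrt N)$ w.o.p. By Step 3 and the resolvent identity, we may replace $Y$ by $Y_\perp$ in (5). Strong convergence then replaces $R_j$ by the norm-convergent series

$$
\mathsf R_j=\sum_{r\ge0}\theta_j^r(\mathsf f_j\mathsf J)^r\mathsf f_j.
$$

Its terms are alternating words in free centered elements. Such words have trace zero, and words with different alternation patterns are orthogonal. Thus

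$$
\tau(\mathsf R_j)=\tau(\mathsf J\mathsf R_j)=\tau(\mathsf J\mathsf R_j\mathsf R_l)=\tau(\mathsf J\mathsf R_j\mathsf J\mathsf R_l)=0,
$$

while

$$
\tau(\mathsf R_j\mathsf R_l)=\sum_{r\ge0}(w_0w_1\theta_j\theta_l)^r\varphi_{jl}^{r+1}=\frac{\varphi_{jl}}{1-\rho_{jl}}.
$$

Substituting $\Pi_0=w_0I-J$ and $\Pi_1=w_1I+J$ proves (5). ∎
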